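\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\SR}{\mathcal{S}_R}
\newcommand{\Lte}{\mathcal{L}_{\mathrm{test}}}
\newcommand{\Ltr}{\mathcal{L}_{\mathrm{train}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{Riemannian Sharpness Controls Generalization in Two-Layer ReLU Networks of Any Width, and Fails at Depth Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Riemannian sharpness $\SR=\tr(G^{+}H)$ measures the training Hessian $H$ against the true Fisher information matrix $G$. It is invariant under reparametrization, but it was not known whether a small value limits what an overparameterized network can memorize. We show that it does for two-layer ReLU networks, at every width and for weights of every size. Given $n$ samples from an arbitrary distribution on $\R^d$, with high probability all such networks satisfy $\rank H=\tilde O(d^2(1+\SR)^2)$. Flat networks therefore cannot fit random labels, and they generalize once redundant neurons are removed. For networks without biases, on inputs that contain Gaussian noise, no removal is needed: every interpolating minimum has test error $\tilde O(\sqrt d\,(d+\SR)/n)$. This rate is optimal up to logarithms, including the factor $\sqrt d$. It yields a bound in terms of the ratio of batch size to learning rate for the stable minima of natural-gradient SGD. With one more hidden layer the link breaks: on the sphere, three-layer networks fit arbitrary binary labels with $\SR<3$, and the whole nonzero spectrum of $G^{+}H$ can be the same at test errors near $0$ and near $1$.
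\end{abstract}

\section{Introduction}

Why should the curvature of the training loss at a single point say anything about unseen data? Flat minima have long been associated with good generalization \cite{hochreiter,keskar}. Dinh et al.\ \cite{dinh} showed that Euclidean curvature can be changed at will without changing the network function. One response is to measure curvature in the Fisher metric \cite{jang,kristiadi}. Ahmed, Sarmah and Dutta \cite{ahmed} propose the \emph{Riemannian sharpness} $\SR=\tr(G^{-1}H)$, where $G$ is the Fisher information matrix (FIM) under the data distribution and $H$ is the Hessian of the training loss. They prove its invariance and argue that it explains why flat minima generalize. Their PAC-Bayes bound does not settle the matter. It contains the number of parameters, it decreases as $\SR$ grows, and it contains $1/\lambda_{\min}(G)$, which is infinite for ReLU networks because of the rescaling symmetry.

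The difficulty is that the parameters depend on the data. For parameters fixed in advance, the Gauss--Newton matrix is an unbiased estimate of $G$, and $\SR$ has mean $\rank G$. A trained network may have many more parameters than samples, and then $H$ need not resemble $G$. The network can place Fisher information in regions that contain no training point, which inflates $G$ and deflates $\SR$. Two of our constructions do exactly this. The question is whether a network can use this freedom to look flat while it memorizes. We show that one hidden layer cannot, and that two hidden layers can.

\subsection*{Contributions}

\begin{itemize}
\item For every input distribution, $\SR$ bounds the number of linearly independent activation patterns of a two-layer ReLU network, uniformly over all widths and weights (Theorem~\ref{thm:rank}). This gives a distribution-free generalization bound for networks without redundant neurons (Corollary~\ref{cor:gen}).
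\item For networks without biases on Gaussian-smoothed inputs, we prove a bound that is linear in $\SR$ and allows redundant neurons (Theorem~\ref{thm:smooth}). We prove a lower bound that matches it up to logarithms (Theorem~\ref{thm:lower}).
\item In that setting the flattest interpolating minima learn any teacher network, however ill-conditioned. The stable minima of natural-gradient SGD generalize at a rate set by $B/\eta$ (Corollary~\ref{cor:sgd}).
\item At depth three, the nonzero spectrum of $G^{+}H$ controls neither capacity nor test error (Theorem~\ref{thm:deep}).
\end{itemize}

To our knowledge these are the first generalization bounds for nonlinear networks of unrestricted width in which the only complexity measure is a reparametrization-invariant sharpness at a single point.

\section{Related Work}

\subsection{Flat Minima and Generalization}

The existing guarantees for flat two-layer networks use Euclidean curvature. Wu and Su \cite{wusu} relate the Hessian trace to a path norm for networks without biases on isotropic inputs. Qiao et al.\ \cite{qiao} treat univariate inputs, and Liang et al.\ \cite{shatter} show that the multivariate rates suffer from the curse of dimensionality. Vardhan, Taheri and Mazumdar \cite{vardhan} show that the flattest interpolators learn certain multi-index models. No distribution-free result of this kind is possible for the Hessian trace: Wen, Li and Ma \cite{wen} construct flattest minima that memorize the sample with one neuron per point. Corollary~\ref{cor:gen} shows that $\SR$ does detect such memorization.

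\subsection{Reparametrization-Invariant Measures}

The Fisher metric underlies the natural gradient \cite{amari}, the sharpness measure of Jang et al.\ \cite{jang}, and the Fisher--Rao norm \cite{fisherrao}, for which a capacity bound was proved for linear networks. The statistic $\SR$ is studied further in \cite{followup}. Relative flatness \cite{petzka} controls generalization under a representativeness condition on the sample. Recent bounds use the spectra of learned features \cite{lixu}, the Jacobian geometry of a fitted least-squares model \cite{kharel}, or the singularities in a neighborhood of a given parameter \cite{muta}. The rank of the Jacobian on the sample has been proposed as a local complexity measure \cite{bona}. Theorem~\ref{thm:rank} bounds this rank by $\SR$.

\subsection{Leverage Scores and Geometric Tools}

We use that $\SR$ is the empirical mean of a leverage, or inverse Christoffel, function \cite{cohen,alaoui}. Lower bounds on empirical covariances usually require bounded leverage \cite{cohen} or a small-ball condition \cite{km}. Neither holds uniformly over the tangent spaces of ReLU networks, but we borrow the truncation idea of the small-ball method. The proof of Theorem~\ref{thm:smooth} also uses discrete Frostman sets \cite{fassler}, oscillating ridge functions \cite{candes}, and C\'ordoba's $L^2$ argument for overlapping slabs \cite{cordoba}. The factor $\sqrt d$ has the same origin as the disagreement coefficient of halfspaces \cite{hanneke} and the order $d^{3/2}$ of the number of facets of a Poisson zero cell \cite{kabluchko}.

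\section{Methodology}

\subsection{Problem Setup}

Let $(x_i,y_i)_{i\le n}$, with $n\ge3$, be independent samples from a distribution on $\R^d\times\R$ with $\E|x|^2<\infty$. Here $d$ is the input dimension. We write $P$ for population averages and $P_n$ for sample averages. With $\sigma(t)=\max(t,0)$, a two-layer network of width $m$ is
\[
f_\theta(x)=a_0+\sum_{j=1}^m a_j\,\sigma(w_j\cdot x+b_j).
\]
Its \emph{features} are the constant $1$ and the functions $\sigma(w_j\cdot x+b_j)$. Its \emph{gates} are $h_0=1$ and $h_j=\one\{w_j\cdot x+b_j>0\}$. In a \emph{bias-free} network the parameters $a_0$ and $b_j$ are absent.

We call $\theta$ \emph{regular} if $w_j\cdot x_i+b_j\ne0$ and $a_j\ne0$ for all $i,j\ge1$. The first condition ensures that the Hessian exists. The second loses nothing: deleting a neuron with $a_j=0$ leaves $f_\theta$ unchanged and, by Lemma~\ref{lem:lev}, does not increase $\SR$.

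The likelihood is Gaussian with unit variance, so the objective is $\mathcal L(\theta)=\frac12P_n(f_\theta-y)^2$. Since the weights are unrestricted, we measure performance by the clipped losses
\[
\Lte(f)=P\min\{1,(f-y)^2\},\qquad \Ltr(f)=P_n\min\{1,(f-y)^2\}.
\]
For labels $\pm1$ these dominate the classification error. The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise.

\subsection{Riemannian Sharpness}

Put $G=P[\nabla_\theta f\,\nabla_\theta f^\top]$ and $H=P_n[\nabla_\theta f\,\nabla_\theta f^\top]$, with the convention $\sigma'(0)=0$. The matrix $G$ is the true FIM. It is singular for ReLU networks, so we use the pseudoinverse:
\[
\SR(\theta)=\tr(G^{+}H).
\]
At every regular critical point of a two-layer network, $H$ is exactly $\nabla^2\mathcal L$. Indeed, the only nonzero second derivatives of $f$ are $\partial_{a_j}\nabla_{(w_j,b_j)}f=a_j^{-1}\nabla_{(w_j,b_j)}f$, and they contribute $a_j^{-1}\nabla_{(w_j,b_j)}\mathcal L=0$. At an interpolating minimum, $H=\nabla^2\mathcal L$ at any depth. Our upper bounds hold for all regular $\theta$, critical or not.

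\section{Theoretical Framework}

\subsection{Lemma 1: Sharpness Is the Mean Leverage of the Tangent Space}

The tangent space of the model at $\theta$ is $T=\{u\cdot\nabla_\theta f_\theta\}$, a finite-dimensional space of functions of $x$. For a regular network, $T$ contains $h_j\ell$ for every $j\ge1$ and every affine $\ell$, and it contains $h_0$. For a regular bias-free network, $T$ is spanned by the functions $h_j\ell$ with $j\ge 1$ and $\ell$ linear.

For a subspace $V\subseteq T$, choose $e_1,\dots,e_p\in V$ that form an orthonormal basis of its image in $L^2(P)$. The \emph{leverage} of $V$ is $K_V=\sum_le_l^2$. We work throughout on the almost sure event that all $x_i$ lie in the support of the input distribution.

\begin{lemma}[Leverage Representation]\label{lem:lev}
Consider a ReLU network in which no preactivation vanishes at a training input.
\begin{enumerate}
\item[(i)] A function in $T$ that vanishes almost everywhere vanishes on the sample.
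\item[(ii)] On the sample and almost everywhere, $K_V(x)=\max\{g(x)^2:g\in V,\ Pg^2\le1\}$.
\item[(iii)] The nonzero eigenvalues of $G^+H$ are those of $(P_ne_le_{l'})$ for an orthonormal basis of $T$. Hence $\SR=P_nK_T\ge P_nK_V$ for all $V\subseteq T$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each $g\in T$ is continuous near $x_i$, and every neighborhood of $x_i$ has positive mass. This gives (i). Part (ii) follows from the Cauchy--Schwarz inequality at every point where the null functions of $V$ vanish. For (iii), take $e_l=\mu_l^{-1/2}u_l\cdot\nabla_\theta f$, where $u_l$ are orthonormal eigenvectors of $G$ with eigenvalues $\mu_l>0$. By (i), any other orthonormal basis gives a conjugate matrix.
\end{proof}

Thus $\SR$ depends on $\theta$ only through $T$. This recovers the invariance proved in \cite{ahmed}. It also shows that splitting a neuron into copies leaves $\SR$ unchanged.

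\subsection{Lemma 2: A Uniform Bound on Truncated Leverage}

Let $\mathcal G_q$ be the class of functions $\sum_{j=1}^q\one\{w_j\cdot x+b_j>0\}\,\ell_j(x)$, with arbitrary $w_j,b_j$ and affine $\ell_j$. Set
\[
\eps=\frac{C_0\,d\log n}{n},
\]
where $C_0\ge1$ is a sufficiently large absolute constant. The next lemma lets us examine $q$ neurons at a time, at a cost that does not depend on how many others there are.

\begin{lemma}[Uniform Transfer]\label{lem:unif}
There is an event $\mathcal E$ of probability at least $1-1/n$ on which the following hold for all $q\ge1$.
\begin{enumerate}
\item[(i)] Every $g\in\mathcal G_q$ satisfies $\Lte(g)\le\Ltr(g)+\sqrt{\Ltr(g)\,q\eps}+q\eps$.
\item[(ii)] Every set $D=\{|v\cdot x|\le R|x|\}$ satisfies $P_n(D)\le2P(D)+\eps$.
\item[(iii)] For every regular network, every subspace $V\subseteq T$ contained in $\mathcal G_q$, and every $t>0$,
\begin{equation}\label{eq:transfer}
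P\min(K_V,t)\le4\SR+2q\eps t.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1: Counting.} We use the relative deviation inequality of Vapnik and Chervonenkis \cite[Theorem~5.1]{bbl}. If a class of sets cuts out at most $\Pi$ subsets from any $2n$ points, then with probability at least $1-2\delta$ all its members satisfy
\[
|P(E)-P_n(E)|\le2\sqrt{\max\{P(E),P_n(E)\}\log(4\Pi/\delta)/n}.
\]
Apply this to the sets $\{|g(x)|>u\}$ and $\{|g(x)-y|>u\}$, with $g\in\mathcal G_q$ and $u\ge0$, together with the sets in (ii).

By Sauer's lemma, $N$ strict inequalities that are affine in $p$ parameters have at most $(N+1)^p$ truth patterns. So the $q$ gates have at most $(2n+1)^{q(d+1)}$ patterns on $2n$ points. Given these patterns, membership is decided by $4n$ inequalities that are affine in $q(d+1)+1$ parameters. The sets in (ii) are counted in the same way, with parameters $(v,R)$. Hence $\Pi\le n^{Cqd}$. Take $\delta=2^{-q-1}/n$ and sum over $q$. We obtain an event $\mathcal E$ on which all these sets satisfy $|P-P_n|\le\sqrt{\max(P,P_n)\,q\eps}$, and therefore
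\[
P\le P_n+\sqrt{P_n\,q\eps}+q\eps,\qquad P\le2P_n+q\eps,\qquad P_n\le2P+q\eps .
\]
The third inequality gives (ii). The first gives (i), by integration over the levels of the loss and Jensen's inequality. Integrating the second gives
\begin{equation}\label{eq:trunc}
P\min(g^2,t)\le2P_ng^2+q\eps t\qquad\text{for all }g\in\mathcal G_q,\ t>0.
\end{equation}

\textbf{Step 2: A random tangent vector.} Apply \eqref{eq:trunc} to $g=\sum_l\zeta_le_l$, where the $\zeta_l$ are independent standard Gaussians. For each $x$, the value $g(x)$ is Gaussian with variance $K_V(x)$. Hence
\[
\E_\zeta\min(g(x)^2,t)\ge\min(K_V(x),t)\,\E\min(\zeta_1^2,1)\ge\tfrac12\min(K_V(x),t).
\]
Also $\E_\zeta P_ng^2=P_nK_V\le\SR$. Averaging \eqref{eq:trunc} over $\zeta$ proves (iii).
\end{proof}

\subsection{Theorem 1: Riemannian-Flat Networks Have Few Activation Patterns}

In general a small trace says nothing about rank, since eigenvalues can be tiny. Here two facts rule this out. The gates belong to $T$, and their values are integers.

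\begin{theorem}[Sharpness Bounds Rank]\label{thm:rank}
For every data distribution, the following holds on $\mathcal E$. For every regular two-layer network with biases, of any width, the rank $k$ of the activation matrix $(h_j(x_i))$ satisfies
\[
k\le C\,(1+\SR)^2\,d\log n .
\]
Consequently $\rank H\le(d+1)k\le C(1+\SR)^2d^2\log n$.
\end{theorem}

\begin{proof}
Put $q=\lfloor16\SR\rfloor+1$ and $\tau=8q\eps$. Note that $\tau\ge1/n$.

\textbf{Step 1: Any $q$ gates are nearly dependent under $P$.} Let $h$ be a vector of $q$ gates of the network and let $V$ be their span. Put $\Gamma=P[hh^\top]$ and $M=(\Gamma+\tau I)^{-1}$. Then $h^\top Mh\le q/\tau$ everywhere, and $h^\top Mh\le h^\top\Gamma^+h=K_V$ almost everywhere. By \eqref{eq:transfer} with $t=q/\tau$,
\[
q-\tau\tr M=\tr(M\Gamma)=P[h^\top Mh]\le4\SR+2q^2\eps/\tau\le q/2 .
\]
So some diagonal entry satisfies $M_{jj}\ge1/(2\tau)$. On the other hand,
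\[
1/M_{jj}=\min\{u^\top(\Gamma+\tau I)u:u_j=1\}\ge\tau+\min\{u^\top\Gamma u:u_j=1\}.
\]
Thus one of the $q$ gates has squared $L^2(P)$ distance at most $\tau$ from the span of the others.

\textbf{Step 2: The population determinant is small.} If $k<q\log n$ there is nothing to prove, so assume $k\ge q\log n$. Choose $k$ gates that are linearly independent on the sample. Let $\Gamma$ and $\Gamma_n$ now be their population and sample Gram matrices. Both are invertible, the first by Lemma~\ref{lem:lev}(i).

Removing a vector from a family divides the Gram determinant by the squared distance of that vector from the span of the rest. As long as $q$ gates remain, Step 1 lets us remove one for which this factor is at most $\tau$. The last $q-1$ gates have norm at most $1$. Hence $\det\Gamma\le\tau^{k-q+1}$.

\textbf{Step 3: The sample determinant is not small.} The matrix $n\Gamma_n$ is positive definite and has integer entries, so $\det\Gamma_n\ge n^{-k}$. By Lemma~\ref{lem:lev}(iii) and the AM--GM inequality,
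\[
\SR\ge\tr(\Gamma^{-1}\Gamma_n)\ge k\Big(\frac{\det\Gamma_n}{\det\Gamma}\Big)^{1/k}\ge\frac{k}{n\tau}\,\tau^{(q-1)/k}\ge\frac{k}{e\,n\tau}.
\]
The last step uses $\tau\ge1/n$ and $k\ge q\log n$. Therefore $k\le8eC_0\,\SR\,q\,d\log n$, as claimed.

Finally, on the sample every gate is a linear combination of the $k$ chosen ones. So every element of $T$ agrees there with a sum of these $k$ gates times affine functions. This gives $\rank H\le(d+1)k$.
\end{proof}

\subsection{Corollary 1: A Distribution-Free Generalization Bound}

Call a network \emph{nonredundant} if every linear combination of its features that vanishes on the sample vanishes almost everywhere. This holds if the features are linearly independent on the sample. It also holds if $\ker H=\ker G$, that is, if the Hessian is nondegenerate on the statistical manifold.

\begin{corollary}[Riemannian Flatness Implies Generalization]\label{cor:gen}
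For every data distribution, the following hold on $\mathcal E$ for all regular two-layer networks with biases.
\begin{enumerate}
\item[(i)] Deleting neurons and refitting the output weights makes the network nonredundant, with at most $C(1+\SR)^2d^2\log n$ neurons, the same training predictions, and no larger $\SR$.
\item[(ii)] If the network is nonredundant, then
\[
\Lte\le\Ltr+\sqrt{\Ltr\,\Delta}+\Delta,\qquad\Delta=\frac{C\,d^3(1+\SR)^2\log^2n}{n}.
\]
\item[(iii)] If the labels are uniform signs independent of the inputs, then every interpolating network has $1+\SR\ge c\sqrt n/(d\log n)$.
\end{enumerate}
\end{corollary}

\begin{proof}
The features lie in $T$, so on the sample they span at most $(d+1)k$ dimensions. Choose a basis among them that includes the constant, express the training predictions in it, and discard the neurons with zero coefficient. The resulting network $f'$ is regular and nonredundant, and its tangent space lies in $T$. This proves (i).

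If $f$ is nonredundant, then $f=f'$ almost everywhere as well as on the sample. Since $f'\in\mathcal G_{(d+1)k}$, Lemma~\ref{lem:unif}(i) gives (ii).

For (iii), note that $f\in T$, so $f$ agrees on the sample with some $g\in\mathcal G_k$. Every predictor has $\Lte\ge1/2$, and so Lemma~\ref{lem:unif}(i) forces $k\eps\ge1/2$.
\end{proof}

\begin{remark}
Part (ii) needs some condition of this kind. Suppose the inputs are uniform on a sphere and all labels are zero. Neurons supported on small caps that miss the sample have $H=0$, yet together they can be wrong almost everywhere.
\end{remark}

\subsection{Theorem 2: A Linear Bound for Smoothed Inputs}

We now remove both the square and the nonredundancy condition, for bias-free networks under the following assumption.

\begin{assumption}[Smoothed Inputs]\label{ass:smooth}
We have $d\ge3$ and $x=z+\xi$, where $\xi\sim\mathcal N(0,I_d)$ is independent of $z$, and $\E|u\cdot z|^3\le\kappa^3$ for every unit vector $u$.
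\end{assumption}

The law of $z$ is otherwise arbitrary, and so are the labels. The case $z=0$ is that of Gaussian inputs. In this subsection and the next, constants may depend on $\kappa$ and on nothing else.

\begin{theorem}[Linear Generalization Bound]\label{thm:smooth}
Under Assumption~\ref{ass:smooth}, the following holds on $\mathcal E$. Every regular bias-free two-layer network, of any width, satisfies
\[
\Lte\le\Ltr+\sqrt{\Ltr\,\Delta}+\Delta,\qquad\Delta=\frac{C\sqrt d\,(d+\SR)\log^4n}{n}.
\]
\end{theorem}

Let $W=\{w_j/|w_j|\}$ be the set of neuron directions. We will show that $W$ can be covered by balls whose radii sum to about $\SR/n$. All balls below are closed, have positive radius, and are centered on the unit sphere. Set
\[
\lambda=A\sqrt{\log n},\qquad\gamma=A'\lambda^2\eps,
\]
where the constants $A\ge8$ and then $A'\ge1$ are fixed in the proof. If $\gamma>1$ the theorem is trivial, so assume $\gamma\le1$. Call $F\subseteq W$ \emph{thin} if every ball of radius $R$ contains at most $1+R/\gamma$ points of $F$.

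\begin{lemma}[Thin Sets Are Small]\label{lem:thin}
On $\mathcal E$, every thin set satisfies $|F|\le C\,\SR\log^{3/2}(n)/d$.
\end{lemma}

\begin{proof}
We may assume $F\neq\emptyset$. The $l$-th nearest point of $F$ to any unit vector is at distance at least $(l-1)\gamma$ from it. In particular $F$ is $\gamma$-separated, and $|F|\le1+2/\gamma\le n$.

\textbf{Step 1: Reduction to one scale.} List the points of $F$ in any order. Assign to each point its distance to the nearest earlier point, capped at $1$, and assign $1$ to the first point. Sort these values into the class $\{1\}$ and dyadic classes in $[\gamma,1)$. After relabeling, the largest class gives a scale $r\in[\gamma,1]$ and points $w_1,\dots,w_k\in F$ with
\[
k\ge|F|/(C\log n),\qquad|w_i-w_j|\ge r\quad(i\ne j).
\]
If this is the class $\{1\}$, put $r=1$ and $g_j=\one\{w_j\cdot x>0\}$. Otherwise each $w_j$ has a partner $w_j'\in F$ with $r\le|w_j-w_j'|\le\min(2r,1)$, and we put
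\[
g_j=\one\{w_j\cdot x>0\}-\one\{w_j'\cdot x>0\}.
\]
Let $Q_j$ be an orthogonal projection of rank $d-2$ that annihilates $w_j$ and its partner, if it has one. Define $\phi_j=g_j(x)Q_jx$. The coordinates of $\phi_1,\dots,\phi_k$ span a subspace $V\subseteq T$ contained in $\mathcal G_{2k}$. We claim that
\begin{equation}\label{eq:phi}
\sum_j\E|\phi_j|^2\le Ckdr .
\end{equation}
Without partners this is clear. With a partner, let $u$ be a unit vector orthogonal to $w_j$ in the span of $w_j$ and $w_j'$. Then $g_j\ne0$ implies $|w_j\cdot x|\le4r|u\cdot x|$. Integrating over $w_j\cdot\xi$ gives $\E|\phi_j|^2\le4r\,\E[\,|u\cdot x|\,|Q_jx|^2]$. This is at most $Cdr$ by H\"older's inequality and the third-moment bound.

\textbf{Step 2: Test functions that detect the jumps.} Put $\rho=r/\lambda$, so that $1/n\le\rho\le1/A$. Let $\nu$ have the symmetric triangular density on $[1,3]$, and define
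\[
\psi(s)=\E_\nu\sin(\nu s/\rho)=\sin(2s/\rho)\Big(\frac{\sin(s/2\rho)}{s/2\rho}\Big)^2 .
\]
Then $|\psi|\le1$ and $\int|\psi|\le2\pi\rho$. Set
\[
\psi_j=\psi(w_j\cdot x),\qquad\Psi_j=\psi_j\,\xi,\qquad Z=\sum_j\phi_j\cdot\Psi_j .
\]
Given $z$, the vector $Q_j\xi$ is independent of $g_j\psi_j$. Hence $\E[\phi_j\cdot\Psi_j]=(d-2)\E[g_j\psi_j]$.

The density $p$ of $w_j\cdot x$ is a mixture of shifted standard Gaussian densities. So $\int|p''|\le1$, and $p(0)\ge(2\pi)^{-1/2}e^{-\kappa^2/2}$ by Jensen's inequality. For $\omega\in[1/\rho,3/\rho]$, two integrations by parts give
\[
\int_0^\infty\sin(\omega s)\,p(s)\,ds\ge\frac{p(0)}\omega-\frac1{\omega^2}\ge\frac{p(0)\rho}3-\rho^2 .
\]
If there is a partner, the component of $w_j$ orthogonal to $w_j'$ has length at least $r/2$. Integrating over $\xi$ in that direction gives
\[
\big|\E[\one\{w_j'\cdot x>0\}\sin(\omega\,w_j\cdot x)]\big|\le e^{-\lambda^2/8}\le n^{-8}\le\rho^2 .
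\]
Fix $A$ so large that $2\rho\le p(0)/6$ in all cases. Then
\begin{equation}\label{eq:mean}
\E Z\ge c\,kd\rho .
\end{equation}

\textbf{Step 3: The test functions are nearly orthogonal.} We show that the $kd\times kd$ matrix with blocks $\E[\Psi_i\Psi_j^\top]$ has operator norm at most $C\rho$.

For a unit vector $u$, condition on $z$ and $s=w_j\cdot\xi$. The conditional mean of $(u\cdot\xi)^2$ is at most $1+s^2$, and $(1+s^2)e^{-s^2/2}$ is bounded. So $\E[\psi_j^2(u\cdot\xi)^2]\le C\int\psi^2\le C\rho$. By Cauchy--Schwarz, every block has norm at most $C\rho$.

Now suppose $i\ne j$ and $|w_i+w_j|\ge r/2$. The product $\psi_i\psi_j$ is an average of functions $\pm\cos(\zeta\cdot x)$, where $\zeta=(\nu w_i\pm\nu'w_j)/\rho$ and $\nu,\nu'\in[1,3]$. Since
\[
|\nu w_i\pm\nu'w_j|^2=(\nu-\nu')^2+\nu\nu'|w_i\pm w_j|^2,
\]
we have $|\zeta|\ge\lambda/2$. Moreover
\[
\E[\cos(\zeta\cdot x)\,\xi\xi^\top\mid z]=\cos(\zeta\cdot z)\,(I-\zeta\zeta^\top)\,e^{-|\zeta|^2/2},
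\]
which has norm at most $2e^{-|\zeta|^2/4}\le2n^{-4}$. By separation, for each $j$ at most one $i$ has $|w_i+w_j|<r/2$. The block norms in each row therefore sum to at most $C\rho+2n^{-3}\le C\rho$, which proves the claim.

\textbf{Step 4: The test functions rarely overlap.} We have $|Z|\le|x||\xi|\sum_j|\psi_j|$. Let $\alpha_{ij}$ be the angle between $w_i$ and $w_j$. We claim that
\[
\E\big[|x|^2|\xi|^2|\psi_i\psi_j|\big]\le Cd^2\rho\,\min\{1,\rho/\sin\alpha_{ij}\}.
\]
For the second bound, condition on $z$ and on the projection $\bar\xi$ of $\xi$ to the plane of $w_i$ and $w_j$. The conditional mean of $|x|^2|\xi|^2$ is at most $Cd(d+|z|^2)(1+|\bar\xi|^4)$. The Gaussian density absorbs the last factor, and $\E|z|^2\le\kappa^2d$. The integral of $|\psi_i\psi_j|$ over the plane is at most $(2\pi\rho)^2/\sin\alpha_{ij}$. For the first bound, use $|\psi_i|\le1$ and argue in the same way on the line spanned by $w_j$.

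Now $\sin\alpha_{ij}\ge\min_\pm|w_i\pm w_j|/\sqrt2$. Applying thinness around $w_j$ and around $-w_j$ gives
\[
\sum_i\min\{1,\rho/\sin\alpha_{ij}\}\le2+C\sum_{l=1}^n\frac{\rho}{l\gamma}\le\frac{C\rho\lambda^2}\gamma ,
\]
where we used $\log n\le\lambda^2$ and $\rho\lambda^2\ge\gamma$. Hence
\begin{equation}\label{eq:second}
\E Z^2\le Ckd^2\rho^2\lambda^2/\gamma .
\end{equation}

\textbf{Step 5: Truncation keeps much of the leverage.} Put $t=d\lambda/\gamma$, $S=P\min(K_V,t)$ and $\Omega=\{K_V\le t\}$. Then $P(\Omega^c)\le S/t$, so \eqref{eq:second} gives
\[
\E[Z\one_{\Omega^c}]\le C\rho\sqrt{kd\lambda S}.
\]
Index the scalar coordinates of the $\phi_j$ and $\Psi_j$ by $\beta$, and expand $\phi_\beta=\sum_lc_{\beta l}e_l$ in an orthonormal basis of $V$. By Step 3, $\sum_\beta(\E[Y\Psi_\beta])^2\le C\rho\,\E Y^2$ for every square-integrable $Y$. Using this with $Y=\one_\Omega e_l$, together with \eqref{eq:phi}, we get
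\[
\E[Z\one_\Omega]=\sum_{\beta,l}c_{\beta l}\,\E[\one_\Omega e_l\Psi_\beta]\le\sqrt{Ckdr}\,\sqrt{C\rho\,P[\one_\Omega K_V]}\le C\rho\sqrt{kd\lambda S}.
\]
Comparing these two bounds with \eqref{eq:mean} yields $S\ge c_1kd/\lambda$, where $c_1$ does not depend on $A'$.

\textbf{Step 6: Transfer to the sample.} By \eqref{eq:transfer} with $q=2k$,
\[
\frac{c_1kd}\lambda\le4\SR+4k\eps t=4\SR+\frac{4kd}{A'\lambda}.
\]
Fix $A'\ge8/c_1$. Then $k\le C\lambda\SR/d$, and the lemma follows from Step 1.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
\textbf{Step 1: Covering the neurons.} Let $F$ be a maximal thin subset of $W$, and put $N=|F|$. Every $w\in W$ lies in a ball $\mathcal B$ whose radius is less than $\gamma|F\cap\mathcal B|$. For $w\in F$, take the ball of radius $\gamma/2$ around $w$. For $w\notin F$, take a ball that shows that $F\cup\{w\}$ is not thin.

By the finite Vitali covering lemma, some disjoint subfamily of these balls covers $W$ once the radii are tripled. Each of the balls contains a point of $F$. So $W$ is covered by at most $N$ balls, with centers $v_l$ and radii $R_l$ satisfying $\sum_lR_l\le3\gamma N$.

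\textbf{Step 2: Merging gates.} Write $f=\sum_jh_j(x)\,a_jw_j\cdot x$. Assign each neuron to a covering ball that contains its direction, and replace its gate by the corresponding $\one\{v_l\cdot x>0\}$. This gives a function $g\in\mathcal G_N$ that equals $f$ outside
\[
D=\bigcup_l\{|v_l\cdot x|\le R_l|x|\}.
\]
For a unit vector $v$ and $R>0$ we have
\begin{equation}\label{eq:slab}
P(|v\cdot x|\le R|x|)\le2(1+\kappa)R\sqrt d .
\end{equation}
This is trivial for $R>1/2$. For $R\le1/2$ the event implies $|v\cdot x|\le2R|x-(v\cdot x)v|$. We integrate over $v\cdot\xi$ and use $\E|x|\le(1+\kappa)\sqrt d$.

By \eqref{eq:slab}, Lemma~\ref{lem:unif}(ii) and Lemma~\ref{lem:thin},
\[
P(D)+P_n(D)+N\eps\le C\sqrt d\,\gamma N\le\frac{C\sqrt d\,\SR\log^{7/2}n}{n}.
\]
Finally, $\Lte(f)\le\Lte(g)+P(D)$ and $\Ltr(g)\le\Ltr(f)+P_n(D)$. Applying Lemma~\ref{lem:unif}(i) to $g$ completes the proof.
\end{proof}

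\subsection{Corollary 2: Flattest Minima and the $B/\eta$ Scaling}

Consider mini-batch natural-gradient descent with learning rate $\eta$ and batch size $B$, sampled with replacement. Near an interpolating minimum, with the metric held at its value there, the linearized iteration is $u_{t+1}=(I-\eta G^+H_t)u_t$, where $H_t$ is the mini-batch Hessian. Call the minimum \emph{stable} if $\sup_t\E[u_t^\top Gu_t]<\infty$ for every $u_0$.

\begin{corollary}[Flattest and Stable Minima]\label{cor:sgd}
Under Assumption~\ref{ass:smooth}, consider regular bias-free two-layer networks that interpolate the sample.
\begin{enumerate}
\item[(i)] Suppose the labels are the outputs of a fixed bias-free teacher with $k$ nonzero neurons. With probability at least $1-\delta-1/n$, every such network that is at least as flat as the teacher satisfies $\Lte\le Ckd^{3/2}\log^4(n)/(\delta n)$. This includes every flattest one at any width $m\ge k$.
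\item[(ii)] Every stable minimum has $\SR\le2B/\eta$. Hence, on $\mathcal E$, it satisfies $\Lte\le C\sqrt d\,(d+B/\eta)\log^4(n)/n$.
\end{enumerate}
\end{corollary}

\begin{proof}
The teacher is almost surely regular. Its tangent space is fixed and has dimension at most $kd$, so $\E\SR\le kd$. Splitting its neurons realizes the same sharpness at every width $m\ge k$. Markov's inequality and Theorem~\ref{thm:smooth} give (i).

The first claim in (ii) is the trace condition of Wu and Su \cite{wusu} in whitened coordinates. We include a proof. By Lemma~\ref{lem:lev}(i), each $\nabla_\theta f(x_i)$ lies in the range of $G$. On that range, put $\zeta_i=(G^+)^{1/2}\nabla_\theta f(x_i)$, and let $J$ be the mini-batch average of $\zeta_i\zeta_i^\top$. The second moment of $G^{1/2}u_t$ evolves under the map $X\mapsto\E[(I-\eta J)X(I-\eta J)]$. This map is self-adjoint on symmetric matrices. Stability bounds its powers, so its eigenvalues are at most $1$. Its quadratic form at $X=I$ then gives $\eta\,\E\tr J^2\le2\,\E\tr J=2\SR$. Since
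\[
\E\tr J^2\ge\frac1{Bn}\sum_i|\zeta_i|^4\ge\frac{\SR^2}B,
\]
we obtain $\SR\le2B/\eta$.
\end{proof}

\section{Optimality of the Rate and of the Depth}

\subsection{Theorem 3: The Factor $\sqrt d$ Is Necessary}

Comparison with a linear model of dimension $\SR$ suggests the rate $\SR/n$. Wide networks can do worse, because many neurons can share one activation pattern on the sample and still disagree elsewhere.

\begin{theorem}[Matching Lower Bound]\label{thm:lower}
Let $x\sim\mathcal N(0,I_d)$ with $d\ge C$, let $y=0$, and let $k\ge1$ be an integer with $kd^{3/2}\le n$. With probability at least $1/2$, some regular bias-free two-layer network interpolates the sample and satisfies
\[
\SR\le16kd,\qquad\Lte\ge\frac{c\,kd^{3/2}}{n\sqrt{\log n}} .
\]
\end{theorem}

\begin{proof}
Let $v_1,\dots,v_k$ be the unit vectors at angles $j\pi/k$ in the plane of the first two coordinates. Their hyperplanes cut $\R^d$ into $2k$ congruent convex sectors. Put $R=c_2d/(n\sqrt{\log n})$ for a small constant $c_2$, so that $kR\sqrt d\le c_2$. Call a pair $(v_j,u)$ \emph{admissible} if $|u|=R$ and $|u\cdot x_i|<|v_j\cdot x_i|$ for all $i$. Let $D$ be the union of the open sets $\{|u\cdot x|>|v_j\cdot x|\}$ over all admissible pairs.

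\textbf{Step 1: The set $D$ is large.} Let $\Sigma=\{\min_j|v_j\cdot x|\le R\sqrt d/4\}$. It contains every point whose planar part has length at most $1$ and lies within angle $R\sqrt d/4$ of a boundary ray of the sectors. These angular intervals are disjoint, so $P(\Sigma)\ge ckR\sqrt d$.

Draw a test point $x$ conditioned on $\Sigma$. Using only its first two coordinates, choose $v=v_j$ with $|v\cdot x|\le R\sqrt d/4$. Let $I=\{i:|v\cdot x_i|\le3R\sqrt{\log n}\}$. Then $\E|I|\le3c_2d$, so $|I|\le d/4$ except with probability $12c_2$.

Condition on the first two coordinates of $x$ and of all $x_i$, and suppose $|I|\le d/4$. Project $x$ onto the orthogonal complement of the span of that coordinate plane and the $x_i$ with $i\in I$. The complement has dimension at least $d/2$. For large $d$, the projection therefore has length greater than $\sqrt d/4$ except with probability $1/32$. Let $u$ be the projection rescaled to length $R$. In that case $|u\cdot x|>|v\cdot x|$.

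For $i\in I$ we have $u\cdot x_i=0$, while $v\cdot x_i\ne0$ almost surely. For $i\notin I$, the variable $u\cdot x_i$ is $\mathcal N(0,R^2)$ given $u$. So $(v,u)$ is admissible except with probability $2n^{-7/2}$. Altogether $x\notin D$ with probability at most $1/8$, for small $c_2$ and large $d$. By Markov's inequality, $P(D)\ge P(\Sigma)/2$ with probability at least $3/4$ over the sample.

\textbf{Step 2: The network.} Choose finitely many admissible pairs whose sets cover half the mass of $D$. Summing over these pairs, put
\[
f(x)=a\sum_{(v,u)}\big[\sigma((v+u)\cdot x)+\sigma((v-u)\cdot x)-2\sigma(v\cdot x)\big]=a\sum_{(v,u)}\big(|u\cdot x|-|v\cdot x|\big)_+ .
\]
This network is regular and vanishes on the sample. For large $a$ it has $\Lte\ge P(D)/4$.

\textbf{Step 3: Its sharpness.} Let $T_0$ be the space of functions that are linear on each sector. It has dimension $2kd$ and does not depend on the sample. Given $g\in T$, replace the gate of each $v\pm u$ by the gate of $v$. This gives $g_0\in T_0$, which equals $g$ on the sample and outside $\Sigma'=\bigcup_j\{|v_j\cdot x|\le R|x|\}$.

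By \eqref{eq:slab} and symmetry, $\Sigma'$ has conditional probability at most $2c_2$ in each sector. The Gaussian measure conditioned on a sector is log-concave. By Borell's lemma \cite{borell}, linear forms under a log-concave probability measure satisfy $\|\ell\|_4\le C\|\ell\|_2$. For small $c_2$, Cauchy--Schwarz on each sector then gives
\[
P[g_0^2\one_{\Sigma'}]\le C\sqrt{c_2}\,Pg_0^2\le\tfrac12Pg_0^2 .
\]
Hence $Pg^2\ge\frac12Pg_0^2$, and $K_T(x_i)\le2K_{T_0}(x_i)$ by Lemma~\ref{lem:lev}(ii). Since $\E P_nK_{T_0}=2kd$, we get $\SR\le16kd$ on an event of probability at least $3/4$.
\end{proof}

\subsection{Theorem 4: Three Layers Can Memorize and Stay Flat}

\begin{theorem}[Failure at Depth Three]\label{thm:deep}
Let the input distribution be uniform on the unit sphere of $\R^d$, with $d\ge2$. Take any distinct training inputs on the sphere and any labels $\pm1$, of which $n_+$ are positive and $n_-$ are negative. Let $\chi$ be any measurable $\pm1$-valued function with $P(\chi=1)=1/2$, and let $0<\delta<1/4$. There is a fully connected ReLU network with two hidden layers and biases such that:
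\begin{enumerate}
\item[(i)] it takes values in $[-1,1]$, interpolates the sample, and has no zero preactivation at a training input;
\item[(ii)] $P(f\ne\chi)\le4\delta$;
\item[(iii)] the eigenvalues of $G^+H$ are $\frac{2n_+}{(1-\delta)n}$, $\frac{2n_-}{(1-\delta)n}$ and zeros, so that $\SR=2/(1-\delta)<3$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1: Caps.} We choose finitely many disjoint closed spherical caps $C_j$ of total mass $(1+\delta)/2$ with three properties. Each negative training input is the center of a cap. No positive training input lies in a cap. The caps cover $\{\chi=-1\}$ up to mass $\delta$.

To find them, take an open set of mass less than $(1+\delta)/2$ that contains $\{\chi=-1\}$ and the negative inputs, and remove the positive inputs from it. Place small caps in this set around the negative inputs. By the Vitali covering theorem, finitely many further disjoint caps in it cover the rest up to mass $\delta$. Then add disjoint caps that avoid the positive inputs until the total mass reaches $(1+\delta)/2$, shrinking the last one if necessary.

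\textbf{Step 2: The network.} Let $Z_j\subset C_j$ be the concentric closed cap that holds a fraction $(1-\delta)/(1+\delta)$ of the mass of $C_j$. Choose $w_j,b_j$ so that $w_j\cdot x+b_j$ is at least $0$ exactly on $C_j$ and at least $1$ exactly on $Z_j$. Put
\[
f(x)=2\,\sigma\Big(1-\sum_j\sigma(w_j\cdot x+b_j)\Big)-1 .
\]
Then $f=-1$ on $Z=\bigcup_jZ_j$, and $f=1$ on the complement $U$ of the caps. Both sets have mass $(1-\delta)/2$, and (i) holds. The collars $C_j\setminus Z_j$ have total mass $\delta$. Also $P(U\cap\{\chi=-1\})\le\delta$ and $P(Z\cap\{\chi=1\})\le3\delta/2$. This gives (ii).

\textbf{Step 3: The spectrum.} Up to null sets, the first-layer derivatives span the functions that are affine on each collar and zero elsewhere. The two upper biases give $1$ and $\one_{Z^c}$. The remaining derivatives are combinations of these functions. So $T$ is the orthogonal sum of $\R\one_U$, $\R\one_Z$ and the collar functions. No training input lies in a collar. By Lemma~\ref{lem:lev}(iii), the eigenvalues are $P_n(U)/P(U)$, $P_n(Z)/P(Z)$ and zeros.
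\end{proof}

\section{Results and Discussion}

\subsection{Depth Two versus Depth Three}

On the same spherical data, fitting random labels costs $\SR=\tilde\Omega(\sqrt n/d)$ at depth two and less than $3$ at depth three. Now suppose the labels follow a balanced rule $y^*$, and apply Theorem~\ref{thm:deep} with $\chi=y^*$ and with $\chi=-y^*$. The two minima have test errors at most $4\delta$ and at least $1-4\delta$. They have the same nonzero spectrum of $G^+H$. So the trace, the top eigenvalue and the pseudodeterminant all fail to tell them apart.

\subsection{Cross-Entropy Loss}

For the logistic likelihood, the integrands of $G$ and $H$ acquire the weight $p(1-p)$, where $p$ is the predicted probability. This weight is at most $1/4$ everywhere, and at least $e^{-M}/4$ where $|f|\le M$. If the training logits are bounded by $M$, as at an interpolating minimum with smoothed labels, the variational formula in Lemma~\ref{lem:lev}(ii) shows that $\SR$ is at most $e^M$ times its logistic counterpart. Adding the sets $\{y\,g(x)\le0\}$ to Lemma~\ref{lem:unif} then gives Corollary~\ref{cor:gen}(ii) and Theorem~\ref{thm:smooth} for the classification error, with this substitution for $\SR$.

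\section{Conclusion}

Whether Riemannian flatness implies generalization depends on depth. With one hidden layer, $\SR$ bounds the effective size of a ReLU network for every data distribution and at every width. For bias-free networks on Gaussian inputs, the worst test error of an interpolating minimum with sharpness at most $s$ has order $\sqrt d\,s/n$ up to logarithms, in the range $d\lesssim s\lesssim n/\sqrt d$. With two hidden layers and biases, a network can memorize any binary labels at constant sharpness.

\textbf{Limitations.} The results concern the true FIM at regular parameters. They do not cover the damped diagonal estimator used in the experiments of \cite{ahmed}. We do not know whether the square in Theorem~\ref{thm:rank} is necessary. The constant in Theorem~\ref{thm:smooth} deteriorates as the relative noise level decreases, and Theorem~\ref{thm:deep} uses biases. Corollary~\ref{cor:sgd}(ii) concerns natural-gradient SGD, and we do not claim that ordinary SGD finds minima with small $\SR$.

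\textbf{Broader Impact.} Invariance alone does not make a sharpness measure a certificate of generalization. For shallow networks the guarantee comes from the structure of the tangent space. For deep networks, a certificate must use more than the nonzero spectrum of the Hessian in the Fisher metric.

\end{document}
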